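\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Fr\'echet Mean of Inhomogeneous Erd\H{o}s--R\'enyi Random Graphs:\\
Odd Samples Are Easy, Even Samples Can Be Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can one compute the sample Fr\'echet mean, for the Hamming distance, of $N$ independent inhomogeneous Erd\H{o}s--R\'enyi graphs on $n$ vertices? We show that the answer depends on the parity of $N$. We give an algorithm that always returns an exact mean. For every matrix of edge probabilities, it runs in polynomial time with high probability whenever $N$ is odd or $N\ge n^2/8$. For even $N$ we locate a sharp threshold: once majority voting produces enough ties, the distances from the mean to the $N$ observed graphs differ by at most two. In this phase, with $N$ at least a fixed power of $n$, finding a mean of a random sample is as hard as approximating worst-case lattice problems within polynomial factors. For uniformly random graphs the threshold is $N=\sqrt2\,n/\pi$. Below it, discarding one observation turns the hard problem into one that majority voting solves.
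\end{abstract}
\noindent{\it Keywords:} Fr\'echet mean; statistical network analysis; average-case complexity; discrepancy.

\section{Introduction}

A statistician who observes several networks, and wants their average to be a network, is led to the Fr\'echet mean (e.g., \cite{LOW}). This mean is defined by a minimization over all graphs, so its usefulness depends on whether the minimization can be carried out on typical data.

We work with simple graphs on $\{1,\dots,n\}$, and index the $M=\binom n2$ vertex pairs by $e$. In the inhomogeneous Erd\H{o}s--R\'enyi model $\mathcal G(n,P)$, each pair $e$ is an edge independently with probability $p_e$. The Hamming distance $d_H(G,G')$ counts the pairs on which $G$ and $G'$ disagree.

\begin{definition}
Let $G^{(1)},\dots,G^{(N)}$, $N\ge2$, be independent samples from $\mathcal G(n,P)$. A \emph{mean} is a graph minimizing the sample Fr\'echet function
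\[
\widehat F(G)=\frac1N\sum_{k=1}^N d_H^2(G,G^{(k)}).
\]
A \emph{median} is a graph minimizing $\sum_k d_H(G,G^{(k)})$. A \emph{tie} is a pair that is an edge in exactly $N/2$ of the samples.
\end{definition}

The medians are the graphs obtained by a majority vote on each pair, with ties resolved arbitrarily \cite{BC}. Computing a mean is NP-hard in the worst case \cite{CHS}. Meyer \cite{Me22} showed that the population mean is found by thresholding $P$ at $1/2$, and that majority voting gives the sample mean when $n$ is fixed and $N\to\infty$. The second statement needs the $p_e$ to be separated from $1/2$, a hypothesis made explicit in \cite{Me24}. Later work describes population means for another metric \cite{FTH} and certifies means in orbit spaces \cite{MNW}. These results do not say whether the Hamming mean of large random graphs can be computed for a general $P$.

\subsection{Our main contributions}

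Theorem~\ref{t:alg} gives an exact algorithm that is efficient for every $P$ and every odd $N$, with no separation hypothesis. Theorem~\ref{t:geo} identifies a sharp threshold at which the mean of an even sample becomes almost equidistant from the observations. Theorem~\ref{t:hard} uses this rigidity to reduce worst-case lattice problems to the computation of the mean. The hard inputs are independent samples from the model itself, with nothing planted.

Several earlier ideas enter the proofs. The analysis of the algorithm uses a many-coordinate form of the isolation argument of \cite{MVV,BV}. Rounding a linear program and repairing the error with unused random columns goes back to \cite{DF}; see also \cite{BM,BDM}. Constant discrepancy of random binary matrices was proved by second moment methods for independent entries \cite{Po,AN}, and by a local limit theorem for $N$ rows and $\Omega(N^3\log^2N)$ columns of fixed weight \cite{FS}. We need fixed weights, $o(N^{3/2})$ columns and a distant target, and we prove the corresponding estimate.

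The closest hardness result is that of Vafa and Vaikuntanathan \cite{VV}, who reduce lattice problems to discrepancy minimization for matrices with continuous entries. Ajtai's problem \cite{Aj} was proposed as a source of hardness for random hypergraph discrepancy in \cite{MMPP}.

\section{Main Results}

Both $P$ and $N$ may depend on $n$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $n\to\infty$. Define
\[
\Delta=\sum_e p_e(1-p_e),\qquad \tau=\E[\text{number of ties}],\qquad
\kappa=\frac{\tau^2}{2\pi N\Delta},
\]
with $\kappa=0$ if $\Delta=0$. Note that $\Delta\le n^2/8$, and that $\tau=0$ when $N$ is odd.

\subsection{Exact computation of the sample mean}

\begin{theorem}\label{t:alg}
There is a deterministic algorithm, which is not given $P$, that returns a mean of every sample. It consists of a phase that runs in time polynomial in $n$ and $N$, followed by exhaustive search over a set $W$ of pairs.

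Let $P$ be arbitrary. If $N$ is odd (more generally, if $\tau\to0$), or if $N\ge\Delta$, then w.h.p.\ $|W|\le\log n$, and the total running time is polynomial.
\end{theorem}
The algorithm is described in Section~\ref{s:alg}, and the proof ends in Section~\ref{s:p1}.

\subsection{A sharp threshold for equidistance}

\begin{theorem}\label{t:geo}
Let $N\to\infty$.
\begin{enumerate}
\item[(a)] If $\liminf\kappa>1$, then w.h.p.\ every mean $G$ is a median and satisfies
\[
\max_k d_H(G,G^{(k)})-\min_k d_H(G,G^{(k)})\le2 .
\]
\item[(b)] If $\limsup\kappa<1$ and $N=o(\Delta)$, then w.h.p., for every mean, these $N$ distances have empirical standard deviation at least $(1-\sqrt\kappa-o(1))\sqrt\Delta$.
\end{enumerate}
\end{theorem}
See Section~\ref{s:p2} for the proof.

\subsection{Hardness in the equidistant phase}

The shortest independent vectors problem (SIVP) asks, given a basis of a lattice of dimension $\nu$, for $\nu$ independent lattice vectors whose largest length is minimal. A standard assumption of lattice cryptography is that no randomized polynomial-time algorithm approximates SIVP within a polynomial factor in the worst case.

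\begin{theorem}\label{t:hard}
Fix $\gamma,\delta>0$. Suppose that $N\ge n^\gamma$ and $\liminf\kappa>1$, and that $N$ and the rational matrix $P$ can be computed in time polynomial in $n$. Suppose that, for all large $n$, a randomized polynomial-time algorithm finds a graph $G$ with
\[
\widehat F(G)\le\min\widehat F+n^{-\gamma}
\]
with probability at least $\delta$ over the sample and its own coins. Then SIVP can be approximated within a polynomial factor, on every lattice, in randomized polynomial time.
\end{theorem}
See Section~\ref{s:p3} for the proof. When all $p_e=1/2$ and $N\to\infty$ is even, we have $\Delta=M/4$ and $\tau\sim M\sqrt{2/(\pi N)}$. Hence $\kappa\sim2n^2/(\pi N)^2$. Together with Lemma~\ref{l:U} below, this gives the following.

\begin{corollary}
Draw $N$ uniformly random graphs, where $n^\gamma\le N\le(\sqrt2/\pi-\varepsilon)n$ for fixed $\gamma,\varepsilon>0$. If $N$ is odd, then w.h.p.\ the majority graph is the unique mean. If $N$ is even and efficiently computable, then under the SIVP assumption no polynomial-time algorithm finds a mean with probability bounded away from zero.
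\end{corollary}

\section{Discussion and Conclusion}

For the practitioner the conclusion is simple. After discarding at most one observation, the exact mean can be computed in polynomial time w.h.p., whatever $P$ is. The output is correct even if the model is wrong, since only the running time depends on the model. The estimates are asymptotic, and we have not optimized their constants.

Hardness does not require probabilities equal to $1/2$. Suppose that a fraction of order $N^{-1/2}$ of the $p_e$ lie within $N^{-1/2}$ of $1/2$, as happens for the beta-distributed entries simulated in \cite{Me22}. For even $N$ we then have $\kappa\ge cn^2/N^3$, and Theorem~\ref{t:hard} applies when $n^\gamma\le N=o(n^{2/3})$.

The lower bound concerns exact and additively near-exact minimization. In relative terms the majority graph is within a factor $1+O_{\pr}(1/\Delta)$ of optimal as $\Delta\to\infty$, by \eqref{e:d} and \eqref{e:V}. Our results also leave a range undecided. For uniformly random graphs, we do not know the complexity for even $N$ between $\sqrt2\,n/\pi$ and $n^2/8$.

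\section{Proofs of the main results}

The letters $c,C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean or operator norm. Inequalities are asserted for large $n$. We pass to subsequences to separate cases.

\subsection{The sample Fr\'echet function as a quadratic form}

Fix the median in which ties are nonedges. Encode a graph by $x\in\{\pm1\}^M$, with $x_e=1$ where it agrees with this median, and let $S(x)=\{e:x_e=-1\}$. Let the \emph{column} $\sigma_e\in\{\pm1\}^N$ list the $e$-th coordinates of the $N$ samples. Its \emph{margin} is $m_e=\ip{\sigma_e}{\one}\ge0$. Given the margins, the columns are independent, and each is uniform among sign vectors with the prescribed sum.

Let $H=\one^\perp\subset\mathbb R^N$, and put
\[
u_e=\sigma_e-\frac{m_e}N\one\in H,\qquad r=\sum_eu_e,\qquad
D=\sum_e\frac{N-m_e}{2N},\qquad V=\sum_e\frac{\|u_e\|^2}{N}.
\]
The vector of distances from $x$ to the samples is
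\begin{equation}\label{e:d}
d(x)=\frac12\sum_e(\one-x_e\sigma_e)
=\Big(D+\frac1N\sum_{e\in S(x)}m_e\Big)\one-\frac12\sum_ex_eu_e .
\end{equation}
The means are the minimizers of $F(x)=\|d(x)\|^2=N\widehat F$. Since $\|u_e\|^2/N=1-m_e^2/N^2\in[0,1]$,
\begin{equation}\label{e:V}
2D\le V\le4D,\qquad \operatorname{var}V\le\E V=4\Delta(1-1/N),\qquad
\E\big[\|r\|^2\mid\text{margins}\big]=NV .
\end{equation}

Define symmetric matrices with zero diagonal by $J_{ef}=\ip{u_e}{u_f}$ and $Q_{ef}=\ip{\sigma_e}{\sigma_f}=J_{ef}+m_em_f/N$ for $e\ne f$. A set used as a subscript denotes a principal submatrix. The \emph{field} at $e$ is
\[
g_e(x)=Mm_e-(Qx)_e .
\]
Up to an additive constant, $F(x)=\frac14x^{\mathsf T}Qx-\frac M2\sum_em_ex_e$. Reversing $x_e$ therefore changes $F$ by $x_eg_e(x)$, and every mean $x^*$ satisfies
\begin{equation}\label{e:opt}
x_e^*\,g_e(x^*)\ge0\quad\text{for all }e.
\end{equation}

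We use the following result \cite[Theorem 5.58]{Ve}. Take $a\le N'$ independent, isotropic, subgaussian vectors in $\mathbb R^{N'}$, each of norm exactly $\sqrt{N'}$. With probability at least $1-2\exp(-c't^2)$, all singular values of the matrix they form lie within $C'\sqrt a+t$ of $\sqrt{N'}$. Here $c',C'$ depend only on the subgaussian norms.

Let $w_e=(N-m_e)/2$ be the size of the minority at $e$, and let $\cC_0=\{e:w_e\ge N/36\}$. As $\sum_ew_e=ND$, we have $|\cC_0|\le36D$.

\begin{lemma}\label{l:tools}
For $0\le j\le N/2$ we have $\pr(m_e=j)\le Cp_e(1-p_e)/\sqrt N$. In particular $\tau\le C\Delta/\sqrt N$. Moreover, given the margins:
\begin{enumerate}
\item[(i)] $\E\exp\ip{\theta}{u_e}\le\exp\|\theta\|^2$ for all $\theta\in\mathbb R^N$;
\item[(ii)] if $A\subset\cC_0$ and $|A|\le a<N$, then $\|J_A\|\le C\sqrt{Na}$ with probability at least $1-2\exp(-a)$.
\end{enumerate}
\end{lemma}
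\begin{proof}
For $N/4\le i\le3N/4$,
\[
\pr(\mathrm{Bin}(N,p)=i)=p(1-p)\frac{N(N-1)}{i(N-i)}\,\pr(\mathrm{Bin}(N-2,p)=i-1).
\]
By Stirling's formula the last probability is at most $C/\sqrt N$ for every $p$.

The coordinates of $\sigma_e$ are negatively associated \cite{JP}. Hoeffding's lemma thus gives $\E\exp\ip\theta{u_e}\le\exp(\|\theta\|^2/2)$ when all coordinates of $\theta$ have the same sign. Splitting $\theta$ by sign and applying Cauchy--Schwarz gives (i).

For $e\in\cC_0$ we have $\|u_e\|^2\ge N/18$. After rescaling to norm $\sqrt{N-1}$, the vector $u_e$ is isotropic in $H$ by exchangeability, and subgaussian by (i). The quoted theorem gives (ii).
\end{proof}

\subsection{The algorithm}\label{s:alg}

The algorithm fixes coordinates of $x$ in stages.

\medskip\noindent\textbf{Step 1.} Let $D_1=\max(1,2D)$ and $\rho=\max\{1,\|r\|^2/(ND_1^2)\}$. Fix $x_e=1$ outside the set $\cC=\{e:w_e\ge N/(36\rho)\}$.

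\medskip\noindent\textbf{Step 2.} Let $-\lambda$ be the least eigenvalue of $J_\cC$, and $q$ its largest absolute entry. Let $s$ be the largest size of a set $A\subset\cC$ with $\sum_{e\in A}(g_e(\one)-\lambda)\le0$. Fix $x_e=1$ whenever $g_e(\one)>2sq$.

\medskip\noindent\textbf{Step 3.} Let $W$ be the set of unfixed coordinates, and let $\bar x$ consist of the fixed values, with zeros on $W$. Complete $\bar x$ to a sign vector $y$ by setting $y_e=\operatorname{sign}g_e(\bar x)$ on $W$, where $\operatorname{sign}0=1$. Now let $q$ be the largest absolute entry of $Q_W$, and $s$ the largest size of a set $A\subset W$ with
\[
\sum_{e\in A}g_e(\bar x)^2\le\|Q_W\|^2|W| .
\]
Fix $x_e=\operatorname{sign}g_e(y)$ for every $e\in W$ with $|g_e(y)|>2sq$. Repeat this step until it fixes nothing.

\medskip\noindent\textbf{Step 4.} Minimize $F$ by exhaustive search over the remaining set $W$.

\medskip
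Steps 1--3 take polynomial time. The numbers $s$ are found by sorting, and comparisons with eigenvalues are tests of positive semidefiniteness for rational matrices.

\begin{lemma}\label{l:correct}
Every mean $x^*$ agrees with every value fixed by the algorithm.
\end{lemma}
\begin{proof}
Let $S=S(x^*)$. For $e\in S$, let $x'$ be $x^*$ with coordinate $e$ reversed, and put $z=d(x^*)+d(x')=2d(x^*)-\sigma_e$. All coordinates of $z$ are at least one, and $\ip z\one\ge ND_1$ by \eqref{e:d}. Since $F(x^*)\le F(\one)=ND^2+\|r\|^2/4$,
\[
\|z\|\le(2D+1)\sqrt N+\|r\|\le3D_1\sqrt{N\rho}.
\]
Also $\ip{\sigma_e}z=F(x^*)-F(x')\le0$, so the $w_e$ negative coordinates of $\sigma_e$ carry at least half the sum of $z$. Cauchy--Schwarz gives $w_e\ge\ip z\one^2/(4\|z\|^2)\ge N/(36\rho)$. Thus $S\subset\cC$.

For Step 2, note that $Q\ge J$ entrywise, so
\[
0\ge F(x^*)-F(\one)=\sum_{e\in S}g_e(\one)+\sum_{e,f\in S}Q_{ef}\ge\sum_{e\in S}(g_e(\one)-\lambda).
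\]
Hence $|S|\le s$. For $e\in S$, \eqref{e:opt} gives $0\ge g_e(x^*)\ge g_e(\one)-2sq$.

In Step 3, assume that $x^*$ agrees with the values fixed so far. If $x_e^*\ne y_e$, then \eqref{e:opt} gives $|g_e(\bar x)|\le|(Q_Wx^*_W)_e|$. So $x^*$ and $y$ differ in at most $s$ places, and $|g_e(x^*)-g_e(y)|\le2sq$ on $W$. By \eqref{e:opt}, the newly fixed values are those of $x^*$.
\end{proof}

\subsection{The pairs that survive the first two steps}

In this section and the next two, assume the hypothesis of Theorem~\ref{t:alg}. By \eqref{e:V},
\[
\E|\cC|\le36\,\E[D\rho]\le72\Delta+36 .
\]
Markov's inequality proves the theorem when $\Delta\le\sqrt{\log n}$. We may therefore assume $\Delta\to\infty$. Set
\[
L=\log\Delta,\quad\omega=\log L,\quad\mu=\sqrt{N/\Delta},\quad B=\sqrt{N\Delta},\quad
\phi_e=(1+m_e/\mu)^{-2}.
\]
We have $\sum_{j\ge1}(1+j/\mu)^{-2}\le\mu$, and $\tau\le C\sqrt\Delta$ under either hypothesis. Lemma~\ref{l:tools} therefore gives $\E\sum_{m_e\le N/2}\phi_e\le C\sqrt\Delta$. So w.h.p.
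\begin{equation}\label{e:marg}
\Delta\le V\le5\Delta,\qquad\sum_{m_e\le N/2}\phi_e\le\omega\sqrt\Delta,\qquad
\text{and there are no ties if }N<\Delta.
\end{equation}
We condition on margins satisfying \eqref{e:marg}. Then
\[
U=\{e:m_e\le L^5\mu\}\quad\text{satisfies}\quad|U|\le\bar u:=L^{11}\sqrt\Delta .
\]

\begin{lemma}\label{l:U}
W.h.p., Steps 1 and 2 fix $x_e=1$ for all $e\notin U$. In particular, if $N<\Delta/L^{10}$, then w.h.p.\ the majority graph is the unique mean.
\end{lemma}
\begin{proof}
By \eqref{e:V}, w.h.p.\ $\|r\|\le L^{1/4}B/2$. Then $\rho=1$ and $\cC=\cC_0$, a set of size at most $90\Delta$. Lemma~\ref{l:tools}(i) and a union bound show that w.h.p.
\[
q\le L\sqrt N,\qquad|\ip{u_e}{r-u_e}|\le LB\quad(e\in\cC_0).
\]
Also $\lambda\le CB$ w.h.p. For $N\le100\Delta$ this follows from $J+NI\succeq0$, and otherwise from Lemma~\ref{l:tools}(ii). Now
\[
g_e(\one)=2Dm_e+m_e^2/N-\ip{u_e}{r-u_e}\ge B\big(m_e/(2\mu)-L\big).
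\]
In the set that defines $s$, the average margin is thus at most $4L\mu$, and at least half of the margins are at most $8L\mu$. By \eqref{e:marg}, $s\le2(1+8L)^2\omega\sqrt\Delta\le L^3\sqrt\Delta$. An unfixed pair has $g_e(\one)\le2L^4B$, so it lies in $U$.

If $N<\Delta/L^{10}$, then $L^5\mu<1$ and there are no ties, so $U$ is empty.
\end{proof}

\subsection{A reference graph with few small fields}

Assume now that $N\ge\Delta/L^{10}$, so that $\bar u=o(N)$. All coordinates outside $U$ are set to one. In this section and the next, vectors $x$ are indexed by $U$, and $Q,J$ stand for $Q_U,J_U$. The entries of $Q-J$ are at most $L^{10}/\Delta$, so its norm and row sums are at most one.

\begin{lemma}\label{l:ref}
W.h.p.\ there is $x^\circ\in\{\pm1\}^U$ with the following properties.
\begin{enumerate}
\item[(a)] $x_e^\circ g_e(x^\circ)\ge-L^{0.55}\sqrt N$ for all $e\in U$.
\item[(b)] For every $t\ge L^{0.55}$, the set $W_t=\{e\in U:|g_e(x^\circ)|\le t\sqrt N\}$ satisfies
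\[
|W_t|\le t^{1.01},\qquad\max_{e,f\in W_t}|Q_{ef}|\le t^{0.01}\sqrt N,\qquad\|Q_{W_t}\|\le t^{0.51}\sqrt N .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The columns outside $U$ perturb the problem on $U$ by an almost Gaussian field. We take $x^\circ$ to be the minimizer for an exactly Gaussian field.

\smallskip\noindent\emph{1. The Gaussian field.} Put $\varrho=\sum_{f\notin U}u_f$ and $D'=M-\sum_{f\notin U}m_f/N\ge2D\ge\Delta/2$. Then
\[
g_e(x)=D'm_e-\ip{u_e}\varrho-(Qx)_e\qquad(e\in U).
\]
Group the sample indices into couples $(2j-1,2j)$. A column \emph{splits} a couple if its two entries there differ. Column $f$ does so with probability at least $\|u_f\|^2/(2N)$, and these probabilities sum to at least $\Delta/3$ over $f\notin U$. By the Chernoff and Markov inequalities, w.h.p.\ at least $\lfloor N/4\rfloor$ couples are each split by at least $n_0=\lfloor\Delta/6\rfloor$ columns outside $U$.

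Select the first $\lfloor N/4\rfloor$ such couples, and for each one the first $n_0$ columns that split it. Swapping the two entries of a couple in a column preserves both the law and this selection. The orientations of the selected splits are therefore independent fair signs. Condition on all other information about the columns outside $U$. Then
\[
\ip{u_e}\varrho=\ip{u_e}{\varrho^0}+(KZ)_e,\qquad K_{ej}=\sigma_e(2j-1)-\sigma_e(2j).
\]
Here $j$ runs over the selected couples, the $Z_j$ are independent sums of $n_0$ fair signs, and $\varrho^0$ is the conditional expectation of $\varrho$. Since $\E\|\varrho^0\|^2\le NV$, we may assume $\|\varrho^0\|^2\le\omega B^2$. The remaining randomness consists of $Z$ and the columns in $U$, which are independent.

Tusn\'ady's lemma \cite{Ma} couples the $Z_j$ with independent standard normal $Y_j$ so that $|Z_j-\sqrt{n_0}Y_j|\le2+Y_j^2/4$. These errors are independent, centered and subexponential. With $\zeta=\sqrt{n_0}KY$, Bernstein's inequality gives $\|KZ-\zeta\|_\infty\le C\sqrt{NL}$ w.h.p. Define
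\[
h_e=D'm_e-\ip{u_e}{\varrho^0}-\zeta_e .
\]
Let $x^\circ$ minimize $x^{\mathsf T}Qx-2\ip hx$, and put $\hat g=h-Qx^\circ$. Then $x_e^\circ\hat g_e\ge0$, and w.h.p.
\begin{equation}\label{e:couple}
\|\hat g-g(x^\circ)\|_\infty\le C\sqrt{NL}.
\end{equation}
This proves (a).

\smallskip\noindent\emph{2. A good event.} Put $B'=\omega^4B$. W.h.p.\ the columns in $U$ satisfy
\begin{equation}\label{e:good}
\|Q\|\le C\sqrt{N\bar u},\qquad cNI\preceq KK^{\mathsf T}\preceq CNI,\qquad
\|Qx\|_\infty\le B'\ \text{ whenever }|S(x)|\le\omega^3\sqrt\Delta .
\end{equation}
The first bound is Lemma~\ref{l:tools}(ii).

For the second, the support size of a row of $K$ has mean $(1/8+o(1))N$ and variance $O(N)$. All these sizes exceed $N/16$, except with probability $O(\bar u/N)$. Given the sizes, the rows are independent, with uniform supports and independent fair signs. The theorem of \cite{Ve} applies to the normalized rows.

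For the third, write $(Jx)_e=(J\one)_e-2\sum_{f\in S(x)}J_{ef}$ and condition on $u_e$. By Lemma~\ref{l:tools}(i), w.h.p.\ $\|J\one\|_\infty\le L\sqrt{N\bar u}\le B$. For fixed $e$ and $S(x)$, the last sum exceeds $B'/4$ in absolute value with probability at most $2\exp(-c\omega^5\sqrt\Delta)$. There are at most $\exp(C\omega^4\sqrt\Delta)$ choices of $e$ and $S(x)$, so a union bound applies.

Next we check that the third bound covers $x^\circ$. On \eqref{e:good} we have $\|Qx^\circ\|^2\le CL^{22}B^2$, so at most $CL^{22}$ coordinates of $Qx^\circ$ exceed $B$. Any other $e\in S(x^\circ)$ has $h_e\le B$. Chebyshev's inequality gives $\pr(h_e\le B)\le C\omega\phi_e$. By \eqref{e:marg} and Markov's inequality, $|S(x^\circ)|\le\omega^3\sqrt\Delta$ w.h.p. Hence the event $\mathcal B$, that \eqref{e:good} holds and $\|Qx^\circ\|_\infty\le B'$, has probability $1-o(1)$.

\smallskip\noindent\emph{3. Isolation.} Let $\widehat W_t=\{e:|\hat g_e|\le t\sqrt N\}$, where $t\ge L^{0.55}$. We claim that there are deterministic numbers $\pi_e$, with $\sum_e\pi_e\le t^{1.002}$, such that
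\begin{equation}\label{e:iso}
\pr\big(\{A\subset\widehat W_t\}\cap\mathcal A\cap\mathcal B\big)\le\pr(\mathcal A)^{1/2}\prod_{e\in A}\pi_e
\end{equation}
for every $A\subset U$ and every event $\mathcal A$ determined by the columns in $U$.

Given columns satisfying \eqref{e:good}, write $\zeta=\xi+\zeta'$. Here $\xi$ has independent centered normal coordinates of standard deviation $b=cB$, and $\zeta'$ is an independent centered Gaussian vector with covariance at most $CB^2I$. In particular $x^\circ$ is almost surely unique.

For $\alpha\in\{\pm1\}^A$, let $x^\alpha$ be the minimizer subject to $x_A=\alpha$. It does not depend on $\xi_A$, and $x^\circ=x^\alpha$ for some $\alpha$. On the event in \eqref{e:iso}, there is thus an $\alpha$ with $\|Qx^\alpha\|_\infty\le B'$ such that each $\xi_e$, $e\in A$, lies within $t\sqrt N$ of
\[
D'm_e-\ip{u_e}{\varrho^0}-\zeta'_e-(Qx^\alpha)_e .
\]
These centers do not depend on $\xi_A$. Integrating over $\xi_A$ and summing over $\alpha$ proves \eqref{e:iso} with $\pi_e=Ct/\sqrt\Delta$. These numbers sum to at most $CL^{11}t$, which suffices when $t>\Delta^{1/4}$.

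When $t\le\Delta^{1/4}$, we have $t\sqrt N\le B'$. We then use that the density of $\xi_e$ at any point $z$ is at most $b^{-1}\exp(-z/B')$. The same integration gives the bound
\[
\prod_{e\in A}\frac{Ct}{\sqrt\Delta}\exp\Big(\frac{-D'm_e+\ip{u_e}{\varrho^0}+\zeta'_e}{B'}\Big).
\]
Averaging over $\zeta'$ costs a factor of at most $2^{|A|}$. Averaging over the columns on $\mathcal A$ costs at most $2^{|A|}\pr(\mathcal A)^{1/2}$, by Cauchy--Schwarz and Lemma~\ref{l:tools}(i). We may therefore take
\[
\pi_e=\frac{Ct}{\sqrt\Delta}\exp\Big(-\frac{m_e}{2\mu\omega^4}\Big)\le\frac{Ct\,\omega^8\phi_e}{\sqrt\Delta}.
\]
By \eqref{e:marg} these sum to at most $C\omega^9t\le t^{1.002}$. This proves the claim.

\smallskip\noindent\emph{4. Union bounds.} Put $\Pi=t^{1.002}$ and $a=\lceil t^{1.005}\rceil$. Within $\mathcal B$, \eqref{e:iso} gives the following estimates.
\begin{itemize}
\item The event $|\widehat W_t|\ge a$ has probability at most $\Pi^a/a!$.
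\item The event that $|Q_{ef}|>t^{0.005}\sqrt N$ for some $e,f\in\widehat W_t$ has probability at most $2\Pi^2\exp(-ct^{0.01})$, by Lemma~\ref{l:tools}(i).
\item The event that $\|Q_A\|>C\sqrt{Na}$ for some $A\subset\widehat W_t$ with $|A|\le a$ has probability at most $2\exp(\Pi-a/2)$. For $a\le\bar u$ this uses Lemma~\ref{l:tools}(ii), and for $a>\bar u$ the event is excluded by \eqref{e:good}.
\end{itemize}
Summed over the powers of two $t\ge L^{0.55}$, these bounds are $o(1)$. Finally, \eqref{e:couple} gives $W_t\subset\widehat W_{t'}$ for the power of two $t'\in[2t,4t)$. This proves (b).
\end{proof}

\subsection{Proof of Theorem \ref{t:alg}}\label{s:p1}

Correctness is Lemma~\ref{l:correct}. By Lemma~\ref{l:U}, it remains to bound $|W|$ when $W\subset U$ and the conclusions of Lemma~\ref{l:ref} hold. Let $W,\bar x,y,s,q$ be the values in the last execution of Step 3, and let $x^*$ be a mean. The inclusion
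\begin{equation}\label{e:ind}
W\cup\{e:x_e^*\ne x_e^\circ\}\subset W_t
\end{equation}
holds for large $t$. We show that if it holds for some $t\ge L^{0.9}$, then it holds for $t/2$.

The vectors $\bar x,y,x^*,x^\circ$ agree outside $W_t$. For $x\in\{\bar x,x^*\}$, therefore,
\begin{equation}\label{e:l2}
\sum_{e\in W_t}\big(g_e(x)-g_e(x^\circ)\big)^2\le4\|Q_{W_t}\|^2|W_t|\le4t^{2.03}N .
\end{equation}
Since $t^{2/3}\ge L^{0.6}$, any $A\subset W_t$ with $\sum_{e\in A}g_e(x^\circ)^2\le Ct^{2.03}N$ satisfies
\begin{equation}\label{e:count}
|A\cup W_{t^{2/3}}|\le|W_{t^{2/3}}|+Ct^{2.03-4/3}\le t^{0.7}.
\end{equation}
By \eqref{e:l2}, this applies to the set that defines $s$. So $s\le t^{0.7}$.

Outside $W_{t^{2/3}}$, the field $g_e(x^\circ)$ has the sign of $x_e^\circ$, by Lemma~\ref{l:ref}(a). If $x_e^*\ne x_e^\circ$ at such an $e$, then \eqref{e:opt} gives
\begin{equation}\label{e:sign}
|g_e(x^\circ)|\le|g_e(x^*)-g_e(x^\circ)| .
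\end{equation}
If instead $e\in W$ and $y_e\ne x_e^\circ$, the same inequality holds with $\bar x$ in place of $x^*$. Outside $W$ we have $y=x^*$. By \eqref{e:l2} and \eqref{e:count}, both $x^*$ and $y$ differ from $x^\circ$ in at most $t^{0.7}$ places.

Consequently, for $e\in W_t$, each of
\[
|g_e(x^*)-g_e(x^\circ)|,\qquad|g_e(y)-g_e(x^\circ)|,\qquad2sq
\]
is at most $2t^{0.71}\sqrt N<t\sqrt N/4$. Every $e\in W$ has $|g_e(y)|\le2sq$, because the step fixed nothing. Hence $W\subset W_{t/2}$. By \eqref{e:sign}, every disagreement between $x^*$ and $x^\circ$ lies in $W_{t/2}$ too.

Iterating gives $W\subset W_{L^{0.9}}$, and so $|W|\le L^{0.909}\le\log n$.\qed

\subsection{Sums of balanced sign vectors}

In this section $N$ is even and tends to infinity. The vectors $\sigma,\sigma_1,\sigma_2,\dots$ are independent and uniform on $\{\pm1\}^N\cap H$. This is the law of the column of a tie, whatever $p_e$ is. We use twice that an exchangeable random vector $X$ satisfies
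\begin{equation}\label{e:exch}
\E\ip Xw^2\le\|w\|^2\,\E\|X\|^2/(N-1)\qquad(w\in H).
\end{equation}

\begin{lemma}\label{l:psi}
Let $\psi(w)=\E|\ip\sigma w|$. For unit vectors $v,w\in H$, and with $\epsilon=C(N^{-1/4}+\|v\|_\infty^{1/2})$,
\[
\psi(w)\ge1/2,\qquad\psi(w)\ge\sqrt{2/\pi}\,\ip vw-\epsilon,\qquad\psi(v)\le\sqrt{2/\pi}+\epsilon .
\]
\end{lemma}
\begin{proof}
Generate $\sigma$ from a vector $\chi$ of independent fair signs by reversing $|\ip\chi\one|/2$ random entries of the majority sign. Then $\sigma-\chi$ is exchangeable and $\E\|\sigma-\chi\|^2\le2\sqrt N$. By \eqref{e:exch}, $\psi(w)=\E|\ip\chi w|+O(N^{-1/4})$. Khintchine's inequality gives the first claim.

The Berry--Esseen theorem in Wasserstein distance gives $\E|\ip\chi z|=\sqrt{2/\pi}\|z\|+O(\|z\|_\infty)$ for every $z$. This proves the third claim. For the second, obtain $z$ from $w$ by setting to zero the coordinates of absolute value above $\|v\|_\infty^{1/2}$. Jensen's inequality gives $\E|\ip\chi w|\ge\E|\ip\chi z|$. Also $\|w-z\|_1\le\|v\|_\infty^{-1/2}$, so $\|z\|\ge\ip vz\ge\ip vw-\|v\|_\infty^{1/2}$.
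\end{proof}

Put $R=2\lfloor N^{1.4}\rfloor$, $\beta=N/(4(N-1))$, and $X_j=\frac12(\sigma_1+\dots+\sigma_j)$. For even $j$, the vector $X_j$ lies in the lattice $\Lambda=\Z^N\cap H$, which has covolume $\sqrt N$ in $H$.

\begin{lemma}\label{l:llt}
Uniformly over even $j\in[R/3,R]$ and $y\in\Lambda$ with $\|y\|\le N$,
\[
\pr(X_j=y)=(1+o(1))\sqrt N\,(2\pi\beta j)^{-(N-1)/2}\exp\Big(-\frac{\|y\|^2}{2\beta j}\Big).
\]
\end{lemma}
\begin{proof}
Generate $\sigma$ by choosing a uniform perfect matching $\mathcal M$ of the indices, and giving each matched couple the values $\pm(1,-1)$ independently. For complex $z$ with $\sum_kz_k=0$, and with a dot denoting the bilinear product,
\[
\varphi(z):=\E\exp(i\,z\cdot X_1)=\E\prod_{\{k,l\}\in\mathcal M}\cos\frac{z_k-z_l}2 .
\]

\emph{Near zero.} Let $\Xi=\sum_{\mathcal M}(z_k-z_l)^2=z\cdot z-2\sum_{\mathcal M}z_kz_l$. Then $\E\Xi=4\beta\,z\cdot z$ and $|\Xi|\le2\|z\|^2$. In $\E|\sum_{\mathcal M}z_kz_l|^2$, equal couples contribute $O(\|z\|^4/N)$. Disjoint couples contribute $O(\|z\|^4/N^2)$, by inclusion--exclusion over coinciding indices and $\sum z_k=0$. Hence $\E|\Xi-\E\Xi|^2\le C\|z\|^4/N\le C\|z\|_4^4$. Expanding the logarithms of the cosines gives, for a small constant $c_0$,
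\begin{equation}\label{e:near}
\varphi(z)=\exp\big(-\beta\,z\cdot z/2+O(\|z\|_4^4)\big)\qquad(\|z\|\le2c_0).
\end{equation}

\emph{Away from zero.} The dual lattice $\Lambda^*$ is the projection of $\Z^N$ on $H$. Let $\Omega\subset H$ be the Voronoi cell of $2\pi\Lambda^*$, and write $[a]=\operatorname{dist}(a,2\pi\Z)$. For $\theta\in\Omega$ we have $\|\theta\|^2=\min_{a\in\mathbb R}\sum_k[\theta_k-a]^2$. So $\Xi'=\sum_{\mathcal M}[\theta_k-\theta_l]^2$ satisfies
\[
\E\Xi'\ge\|\theta\|^2/2,\qquad\E\Xi'^2\le\pi^2\E\Xi'+2(\E\Xi')^2 .
\]
Since $|\varphi(\theta)|\le\E\exp(-\Xi'/8)$, the Paley--Zygmund inequality gives $|\varphi(\theta)|\le1-c$ for $\theta\in\Omega$ with $\|\theta\|>c_0$.

\emph{Inversion.} Put $\eta=y/(\beta j)$, so that $\|\eta\|=O(N^{-0.4})$ and $j\|\eta\|^4=o(1)$. Fourier inversion gives
\[
\pr(X_j=y)=\frac{\sqrt N}{(2\pi)^{N-1}}\int_\Omega\varphi(\theta-i\eta)^j\exp(-i\theta\cdot y-\eta\cdot y)\,d\theta .
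\]
By Lemma~\ref{l:tools}(i), $|\varphi(\theta-i\eta)-\varphi(\theta)|\le\E|\exp(\eta\cdot X_1)-1|=o(1)$. The region $\|\theta\|>c_0$ thus contributes at most $\exp(-cj)$. This is negligible, because the claimed value is at least $\exp(-CN\log N)$.

On $\|\theta\|\le c_0$, by \eqref{e:near}, the integrand equals
\[
\exp\Big(-\frac{\|y\|^2}{2\beta j}-\frac{\beta j\|\theta\|^2}2+O(j\|\theta\|_4^4)+o(1)\Big).
\]
Regard $g=\sqrt{\beta j}\,\theta$ as a standard Gaussian vector in $H$. For small $c_0$ the $O(\cdot)$ term has modulus at most $\|g\|^2/4$. The region $\|g\|^2>C_1N$ is therefore negligible if $C_1$ is large. On the remaining region, the term has modulus at most $\epsilon\|g\|_\infty^2$, with $\epsilon=O(N/j)=O(N^{-0.4})$. By Jensen's inequality,
\[
\E\exp(\epsilon\|g\|_\infty^2)\le\Big(\sum_k\E\exp(g_k^2/4)\Big)^{4\epsilon}\le(2N)^{4\epsilon}\to1 .
\]
So the error term changes the Gaussian integral by a factor $1+o(1)$.
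\end{proof}

Let $\Gamma$ be the set of vectors in $\Lambda$ whose coordinates all have the same parity. It contains every balanced sign vector. It also contains $2\Lambda$ with index two, so it has index $2^{N-2}$ in $\Lambda$.

Call $z\in\Z^N$ \emph{reduced} if it has minimal norm in $z+\Gamma$. Moving two units from coordinate $k$ to coordinate $l$ preserves the coset, and changes $\|z\|^2$ by
\begin{equation}\label{e:move}
8-4(z_k-z_l).
\end{equation}
The coordinates of a reduced vector therefore differ by at most two.

\begin{lemma}\label{l:exact}
Let $d^0\in\Z^N$ be fixed, with coordinate average $D$ and $\|d^0-D\one\|\le N/2$. With probability $1-o(1)$, uniformly in $d^0$, there is $x\in\{\pm1\}^R$ such that $d^0-\frac12\sum_{i\le R}x_i\sigma_i$ is reduced.
\end{lemma}
\begin{proof}
Choose a uniform $\Gamma$-coset in $d^0+\Lambda$, and a uniform reduced vector $z$ in it. Then $z$ is exchangeable and $\|z-D\one\|^2\le N$. By \eqref{e:exch}, $|\ip{d^0-D\one}{z-D\one}|\le N^{1.1}$ with probability $1-o(1)$. Pick one $z$ with this property in every coset that has one, and let $Y$ be the set of differences $d^0-z$. The elements of $Y\subset\Lambda$ are distinct modulo $\Gamma$. With $a=\|d^0-D\one\|^2$,
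\[
|Y|=(1-o(1))2^{N-2},\qquad\|y\|^2=a+O(N^{1.1})\le N^2\quad(y\in Y).
\]

Let $\mathcal Z$ count the $x$ with $\frac12\sum x_i\sigma_i\in Y$, so that $\E\mathcal Z=2^R\,\pr(X_R\in Y)$. Any two of these signed sums are congruent modulo $\Gamma$. If both lie in $Y$, they are equal. Classifying pairs of sign vectors by their number $j$ of disagreements gives
\[
\frac{\E\mathcal Z^2}{(\E\mathcal Z)^2}=\sum_{j\text{ even}}2^{-R}\binom Rj\,
\frac{\pr(X_j=0)\,\pr(X_{R-j}\in Y)}{\pr(X_R\in Y)^2}.
\]
Write $j=R(1+\epsilon)/2$. The terms with $|\epsilon|>1/3$ sum to at most $\exp(-cR+CN\log N)=o(1)$. For the other terms, Lemma~\ref{l:llt} and $N^{1.1}=o(R)$ show that the last fraction equals
\[
(2+o(1))(1-\epsilon^2)^{-(N-1)/2}\exp\Big(-\frac{a\epsilon}{\beta R(1-\epsilon)}\Big)
\le(2+o(1))\exp\big(N\epsilon^2+CN^2|\epsilon|/R\big).
\]
Under the binomial weights, $\sqrt R\,\epsilon$ is subgaussian and the even $j$ have total weight $1/2$. Since $N/R\to0$ and $N^2/R^{3/2}\to0$, the whole sum is at most $1+o(1)$. Hence $\pr(\mathcal Z>0)\to1$.
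\end{proof}

\subsection{Proof of Theorem \ref{t:geo}}\label{s:p2}

In case (a), the bounds $\kappa>1$ and $\tau\le C\Delta/\sqrt N$ give
\begin{equation}\label{e:size}
\tau\ge cN^{3/2},\qquad\Delta\ge cN^2 .
\end{equation}
So $\Delta\to\infty$ in both cases. Let $\cT$ be the set of ties and $T=|\cT|$. Then $T=\tau+O_\pr(\sqrt\tau)=o_\pr(\Delta)$. Put $r_0=\sum_{e\notin\cT}u_e$ and $v=r_0/\|r_0\|$, and again let $B=\sqrt{N\Delta}$.

Given the margins, $\|r_0\|^2$ has mean $N(V-T)$. Its variance is at most $4NV^2$, because the $J_{ef}$ with $e<f$ are uncorrelated and $\E J_{ef}^2=\|u_e\|^2\|u_f\|^2/(N-1)$. Each coordinate of $r_0$ has fourth moment at most $3V^2+4V$. Consequently
\begin{equation}\label{e:r0}
\|r_0\|=(2+o_\pr(1))B,\qquad\|v\|_\infty=o_\pr(1),\qquad\sqrt{2/\pi}\,\tau=2\sqrt\kappa\,B,
\end{equation}
where the last identity is the definition of $\kappa$.

\smallskip\noindent\emph{Part (a).} Condition on $\cT$ and on the columns outside it. Reserve $R$ ties, and let $\cT_1$ be the remaining ones. By \eqref{e:size}, $T_1=|\cT_1|=(1+o_\pr(1))\tau$. By \eqref{e:r0}, w.h.p.\ $\|r_0\|\le(1-\varepsilon)\sqrt{2/\pi}\,T_1$ for some fixed $\varepsilon>0$.

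Symmetrization and the contraction principle give
\[
\E\sup_{w\in H,\ \|w\|=1}\Big|\sum_{e\in\cT_1}|\ip{\sigma_e}w|-T_1\psi(w)\Big|\le4\sqrt{NT_1}=o(T_1).
\]
Average the two lower bounds of Lemma~\ref{l:psi} with weights $\varepsilon$ and $1-\varepsilon$. W.h.p., for all unit $w\in H$ with $\ip vw\ge0$,
\[
\sum_{e\in\cT_1}|\ip{\sigma_e}w|\ge T_1\big((1-\varepsilon)\sqrt{2/\pi}\,\ip vw+\varepsilon/2-o(1)\big)\ge\ip{r_0}w .
\]
The left side is the support function of the symmetric convex set $\{\sum_{\cT_1}x_e\sigma_e:|x_e|\le1\}$. This set therefore contains $-r_0$.

A vertex of the polytope $\{x\in[-1,1]^{\cT_1}:\sum x_e\sigma_e=-r_0\}$ has at most $N$ coordinates in $(-1,1)$. Round them to signs, independently and without bias. The squared error has expectation at most $N^2$, so some choice of signs satisfies $\|r_0+\sum_{\cT_1}x_e\sigma_e\|\le N$.

The vector $d^0=D\one-\frac12(r_0+\sum_{\cT_1}x_e\sigma_e)$ is independent of the reserved columns. It is integral by \eqref{e:d}, since $R$ is even. Lemma~\ref{l:exact} now yields, w.h.p., a median whose distance vector is reduced. This median has $F\le ND^2+N$.

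By \eqref{e:d}, every graph that is not a median has
\begin{equation}\label{e:gap}
F\ge ND^2+2D>ND^2+2N,
\end{equation}
because $D\ge T/2>N$. So all means are medians. The distance vectors of all medians lie in one $\Gamma$-coset, and we have shown that the minimal norm in that coset is attained. Hence \emph{every mean has a reduced distance vector}, which proves (a).

\smallskip\noindent\emph{Part (b).} Let $x^*$ be a mean and $S'=S(x^*)\setminus\cT$. From $F(x^*)\le F(\one)$ and \eqref{e:d},
\[
|S'|\le\sum_{e\in S'}m_e\le\|r\|^2/(8D)=O_\pr(N).
\]
By \eqref{e:V}, w.h.p.\ $\rho=1$, and then $S'\subset\cC_0$ by Lemma~\ref{l:correct}. Fix margins with $V\le5\Delta$. For $e\notin\cT$, write $\ip{u_e}{r_0}=\|u_e\|^2+\ip{u_e}{r_0-u_e}$. Lemma~\ref{l:tools}(i) and the variance bound above give $\E\ip{u_e}{r_0}^4\le C(N^4+B^4)\le CB^4$. So $\sum_{\cC_0\setminus\cT}\ip{u_e}v^4=O_\pr(\Delta)$, and H\"older's inequality gives
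\[
\sum_{e\in S'}|\ip{u_e}v|=O_\pr(N^{3/4}\Delta^{1/4})=o_\pr(B).
\]
Next, Lemma~\ref{l:psi}, \eqref{e:r0} and Chebyshev's inequality give $\sum_{\cT}|\ip{\sigma_e}v|\le(2\sqrt\kappa+o_\pr(1))B$. This sum is empty if $N$ is odd. Simultaneously for all means, therefore,
\[
\Big\|\frac12\sum_ex_e^*u_e\Big\|\ge\frac12\sum_ex_e^*\ip{u_e}v\ge(1-\sqrt\kappa-o_\pr(1))B .
\]
By \eqref{e:d}, the left side is $\sqrt N$ times the standard deviation of the distances.\qed

\subsection{Proof of Theorem \ref{t:hard}}\label{s:p3}

We use the following theorem of Ajtai \cite{Aj}, in the form given by Micciancio and Regev \cite{MR}. Let $m$ and $n$ be polynomially bounded functions of $\nu$, and let the modulus $2^\ell$ be a sufficiently large polynomially bounded function of $\nu$. Suppose that a polynomial-time algorithm, given independent uniform $a_1,\dots,a_m\in(\Z/2^\ell\Z)^\nu$, finds with non-negligible probability a nonzero $z\in\Z^m$ with
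\[
\sum_iz_ia_i=0,\qquad\|z\|\le n .
\]
Then SIVP in dimension $\nu$ has a randomized polynomial-time approximation within a polynomial factor.

We construct such an algorithm. Take $n=\lceil\nu^{2/\gamma}\rceil$ and $m=2Mn(N+1)$. By \eqref{e:size}, $\nu^2\le N\le Cn$. Also $\ell=O(\log\nu)$. We describe a tie $e$ by its vector of edge indicators $b_e\in\{0,1\}^N$, which has weight $N/2$.

\medskip\noindent\emph{The reduction.}
\begin{enumerate}
\item Draw $N$ graphs from $\mathcal G(n,P)$. Keep the set $\cT$ of ties and all columns outside it, and erase the columns of the ties. Let $d^1\in\Z^N$ be the vector of distances to the majority graph, counted on the pairs outside $\cT$.

\item Choose $\varpi\in\mathbb F_2^N$ uniformly among vectors of weight congruent to $TN/2$ modulo two. Divide the indices into two classes according to the parity of $d^1+\varpi$. Pick one class by a fair coin, and pick distinct uniform indices $k_0$ and $k(i,j)$ in it, for $1\le i\le\nu$ and $0\le j<\ell$. Define a homomorphism $\Phi:\Z^N\to(\Z/2^\ell\Z)^\nu$ by
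\[
\Phi(b)_i=\sum_{j=0}^{\ell-1}2^j\,(b_{k(i,j)}-b_{k_0}).
\]
It vanishes on every vector that is constant on the chosen indices.

\item Choose a fair sign $\epsilon$, and let $e_1$ be the first tie. For each tie $e$, generate two candidates $b_e^0,b_e^1$, each from its own block of $n(N+1)$ input vectors. For each vector $a$ of the block in turn, draw a uniform $b\in\{0,1\}^N$ subject to
\begin{equation}\label{e:lift}
\Phi(b)=a-\epsilon\,\Phi(d^1)\,\mathbf 1_{\{e=e_1\}} .
\end{equation}
Keep the first $b$ of weight $N/2$.

\item By Gaussian elimination, choose a uniform solution $\alpha\in\{0,1\}^{\cT}$ of $\sum_eb_e^{\alpha_e}\equiv\varpi\pmod2$. Complete the sample with $b_e=b_e^{\alpha_e}$, and let $a_e$ be the input vector that produced $b_e$.

\item Run the assumed algorithm on this sample, obtaining a graph $G$. For $e\in\cT$, put $x_e=-1$ if $e$ is an edge of $G$, and $x_e=1$ otherwise. Output the coefficient $x_e$ for each $a_e$, and zero for the other inputs.
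\end{enumerate}
The reduction gives up if a step is impossible.

\medskip\noindent\emph{The law of the sample.} W.h.p.\ both classes in step 2 have at least $N/3>\nu\ell+1$ elements. Once the other bits of $b$ are fixed, $\Phi$ is a bijective function of the $\nu\ell$ bits $b_{k(i,j)}$. So \eqref{e:lift} can be sampled efficiently, and for uniform $a$ it produces a uniform $b\in\{0,1\}^N$. Such a vector has weight $N/2$ with probability at least $1/(N+1)$. Hence w.h.p.\ all blocks succeed. The candidates are then independent and uniform of weight $N/2$, and are independent of $\epsilon$ and of steps 1 and 2.

W.h.p.\ the vectors $b_e^0+b_e^1$ span the even-weight subspace of $\mathbb F_2^N$. Indeed, a nonzero functional on this subspace is the sum over a nonempty proper set of indices. Take one index inside the set and one outside. A candidate differs at these two indices with probability at least $1/2$, and swapping the two entries then changes the value of the functional. So each value has probability at least $1/4$, and the functional vanishes on $b_e^0+b_e^1$ with probability at most $5/8$. Spanning fails with probability at most $2^N(5/8)^T$, which is $o(1)$ by \eqref{e:size}.

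When spanning holds, every $\varpi$ has the same number of solutions $\alpha$. The law of $(\varpi,\alpha)$ is then the same as if $\alpha$ were chosen uniformly and $\varpi$ were defined as $\sum_eb_e^{\alpha_e}$. Up to total variation $o(1)$, we may thus view the experiment in another order. First a true sample is drawn from $\mathcal G(n,P)$, and the algorithm returns $G$. Only afterwards are the class, its indices and $\epsilon$ chosen.

\medskip\noindent\emph{The short relation.} With probability at least $\delta-o(1)$, the algorithm succeeds and the conclusions of the proof of Theorem~\ref{t:geo}(a) hold. Then $F(G)\le\min F+Nn^{-\gamma}$, so $G$ is a median by \eqref{e:gap}. Its distance vector is
\begin{equation}\label{e:dG}
d=d^1+\sum_{e\in\cT}x_eb_e+|\{e\in\cT:x_e=-1\}|\,\one .
\end{equation}
In particular, the parity classes of $d$ are the two classes of step 2.

The squared norm of $d$ is within $Nn^{-\gamma}$ of the minimum over $d+\Gamma$. Take a maximal family of disjoint couples $(k,l)$ with $d_k-d_l\ge3$. By \eqref{e:move}, it has at most $Nn^{-\gamma}/4$ members. All other coordinates of $d$ lie in a set of three consecutive integers. On the parity class of the middle integer, $d$ is therefore constant apart from at most $Nn^{-\gamma}/2$ coordinates.

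The coin selects this class with probability $1/2$. The chosen indices then avoid the exceptional coordinates with probability $1-O(\nu\ell n^{-\gamma})=1-o(1)$. In that case $\Phi(d)=0$, and \eqref{e:lift} and \eqref{e:dG} give
\[
0=\sum_{e\in\cT}x_ea_e+(1-\epsilon x_{e_1})\,\Phi(d^1).
\]
Independently, $\epsilon=x_{e_1}$ with probability $1/2$. So with probability at least $\delta/4-o(1)$, the output is a nonzero relation of norm $\sqrt T\le n$.\qed

\end{document}
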